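# Nonparametric Identification and Minimax Estimation of the Frontier of a Bounded Vector observed with Symmetric Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=X+\varepsilon$ in $\mathbb R^d$, where $X$ is a bounded vector of inputs and outputs, and $\varepsilon$ is an independent error whose law is unknown apart from central symmetry. The law of $X$ is not identified, but we show that its boundary often is. First, the convex supports of all bounded laws compatible with the data are Minkowski sums of one and the same convex set with a symmetric set. A convex support without a symmetric summand, curved or not, is therefore the smallest compatible one. Second, we study monotone, possibly non-convex frontiers for $d\ge2$. Here we assume that the support has a least point, that one endpoint of each coordinate is known, and that balls of radius $r$ have mass at least of order $r^\alpha$ around efficient points and $r^{\alpha_0}$ around the least point. For errors with a bounded density and degree of ill-posedness $\beta>d$, the minimax Hausdorff rate is $(\log n/n)^{1/(2\alpha+2\alpha_0+2\beta-d)}$, against $(\log n/n)^{1/(2\alpha+2\beta-d)}$ when the error law is known. The same estimator converges at the rate $(\log\log n)^2/\log n$ under every symmetric error, and this rate is optimal even for a known normal error.

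**Key Words:** Deconvolution; free disposal hull; minimax rate; Minkowski summand; phase function; stochastic frontier.

## 1 Introduction

We ask whether a production frontier can be recovered from a single cross section when every variable is noisy and nothing is parametric. The classical stochastic frontier model (Aigner et al., 1977) puts noise on one variable and specifies all distributions. Goldenshluger and Tsybakov (2004) estimate an endpoint when the error law is known, and Kneip et al. (2015) allow a normal error of unknown variance.

Florens, Simar and Van Keilegom (2020), following Delaigle and Hall (2016), require only that the error be symmetric. They find that this identifies just the odd cumulants of the latent variable, and they estimate its boundary within a finite-dimensional family that is assumed to be identified. They also introduce *symmetric indecomposability* of a law, and point out that it does not suffice for identification. In their frontier model only the cost is noisy.

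We show that for a bounded *vector* there is a fully nonparametric theory. All coordinates may be noisy, with arbitrary dependence between the errors and no moment conditions. There are two main results.

* **Unique factorization of the convex support (Theorem 2.1).** All compatible convex supports have the form $K_*+M$, with a common $K_*$ and a symmetric $M$. Symmetric indecomposability of the *convex support* is thus the exact condition under which it is always the smallest compatible one. In dimension one this condition holds only for points. In higher dimensions it holds for the usual concave technologies with bounded inputs, and for many other curved sets.
* **The price of not knowing the error law (Theorems 4.1 and 4.2).** Suppose that the support has a least point, that one endpoint of each coordinate is known, and that polynomial mass conditions hold. Then we find the exact minimax rates for a monotone frontier, logarithms included. For ordinary smooth errors, ignorance of their law costs a power of $n$, which is determined by the frequency of the *least* efficient firms. For normal errors it costs nothing in the rate.

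The closest multivariate work makes other assumptions on the error. Brunel et al. (2021) estimate a convex support under a known normal error. Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) allow an unknown error made of two independent blocks. The latter paper recovers a compact support, up to translation, at the rate $(\log\log n)^L/\log n$ with $L>2$. Without noise, minimax theory for monotone frontiers goes back to Korostelev et al. (1995).

Several ideas are borrowed. Lemma 2.1 and estimation by minimal asymmetry are used by Hunter et al. (2007) for finite mixtures. That Fourier phase is more informative in several dimensions is familiar in signal processing (Hayes, 1982). Convex sets modulo symmetric summands were studied by Ewald and Shephard (1966) and Schneider (1974). Theorem 2.1 is an analytic counterpart of Ostrowski's rule that factors of a polynomial give summands of its Newton polytope, and its proof adapts the indicator arguments of Hörmander (1983, Chapter 16). The lower bound in Theorem 4.2 uses moment matching, as in Lepski et al. (1999).

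Section 2 treats identification, Section 3 the estimation of convex supports, and Section 4 the estimation of monotone frontiers. Section 5 lists the limitations. The longer proofs are in Appendix A.

## 2 Identifiability of the model

We observe
$$Y=X+\varepsilon\in\mathbb R^d, \tag{2.1}$$
where $X$ has a compactly supported law $\mu$, and $\varepsilon$ is independent of $X$ with law $\nu$. Write $\check\sigma$ for the image of a measure $\sigma$ under $x\mapsto-x$. We assume that $\nu=\check\nu$.

Let $\psi_\sigma$ be the Fourier transform of $\sigma$, and let $L_\mu(z)=\int e^{z\cdot x}\mu(dx)$ for $z\in\mathbb C^d$. The support of $\mu$ is $G_\mu$, and its convex hull is $K_\mu$. Convex sets are understood to be nonempty and compact, $H_K(u)=\max_{x\in K}u\cdot x$ is the support function, and a set $M$ is symmetric if $M=-M$.

Two compactly supported laws $\mu,\mu'$ are *equivalent* if $\mu*\nu=\mu'*\nu'$ for some symmetric laws $\nu,\nu'$.

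**Lemma 2.1** *The laws $\mu$ and $\mu'$ are equivalent if and only if $\mu*\check\mu'$ is symmetric, that is, if and only if $L_\mu(z)/L_\mu(-z)=L_{\mu'}(z)/L_{\mu'}(-z)$ as meromorphic functions.*

**Proof.** If they are equivalent, then $\psi_\mu\overline{\psi_{\mu'}}=|\psi_{\mu'}|^2\psi_{\nu'}/\psi_\nu$ is real near $0$, hence everywhere by analyticity. Conversely, take $\nu=\mu'*\check\mu'$ and $\nu'=\mu*\check\mu'$. □

**Theorem 2.1** *For every equivalence class of compactly supported laws there is a convex set $K_*$ such that each $\mu$ in the class satisfies*
$$K_\mu=K_*+M_\mu$$
*for some symmetric convex set $M_\mu$.*

Call a convex set $K$ *symmetric indecomposable* if $K=K_0+M$, with $K_0,M$ convex and $M$ symmetric, forces $M=\{0\}$.

**Corollary 2.1** *If $K_\mu$ is symmetric indecomposable, then $K_\mu\subset K_{\mu'}$ for every equivalent $\mu'$, with equality if $K_{\mu'}$ is also symmetric indecomposable. If $K$ is not symmetric indecomposable, there are equivalent laws with $K_\mu=K$ and $K_{\mu'}\subsetneq K$.*

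**Proof.** In the first case $K_*=K_\mu$, and $0\in M_{\mu'}$. In the second, write $K=K_0+M$ with $M\ne\{0\}$. Let $\mu'$ have support $K_0$, and let $\mu$ be its convolution with a symmetric law with support $M$. □

**Example 2.1 (concave technologies).** Let $K$ be a convex set of nonnegative input–output pairs $(w,q)$. Suppose that $(w,q)\in K$ implies $(w,0)\in K$, that $K\cap\{w=0\}=\{0\}$, and that for some prices $b_0$ the revenue $b_0\cdot q$ has a unique maximizer in $K$. An instance is $\{w\in[0,1]^{d-1},\ 0\le q\le\tau(w)\}$, with $\tau$ continuous, concave, strictly increasing and $\tau(0)=0$. Then $K$ is symmetric indecomposable.

Indeed, $H_K(a,-b)=H_K(a,0)+H_K(0,-b)$ for $b\ge0$, and equality in subadditivity passes to summands. A symmetric summand $M$ thus satisfies $H_M(a,te_j)=H_M(a,0)+|t|H_M(0,e_j)$. For $a=(-1,\dots,-1)$ the face of $K$ in direction $(a,0)$ is a point. So $H_M$ is differentiable at $(a,0)$, and $H_M(0,e_j)=0$ for all $j$. Hence $M\subset\{q=0\}$, and the face of $K$ in direction $(0,b_0)$ contains a translate of $M$. Therefore $M=\{0\}$.

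**Example 2.2 (three corners).** Suppose that three points of $K$ have normal cones whose interiors satisfy $N_i\cap(-N_j)\neq\emptyset$ for $i\ne j$. This holds for every simplex when $d\ge2$. For a symmetric summand $M$, the function $H_M$ is linear on $N_i$, with gradient $c_i$ say, and evenness gives $c_i=-c_j$ for $i\neq j$. So $H_M$ vanishes on an open set, and $M=\{0\}$. The rest of the boundary of $K$ is arbitrary.

For instance, let $K\subset\mathbb R^3$ be the convex hull of the unit ball and a large horizontal equilateral triangle centred at $0$. Define $K'$ in the same way after cutting two equal small polar caps off the ball. Then $H_K-H_{K'}$ is even, so $K-K'$ is symmetric, and comparing convex supports in Lemma 2.1 cannot separate $K$ from $K'$. Corollary 2.1 shows that no two laws with these convex supports are equivalent.

**Example 2.3 (the law remains unidentified).** On a simplex with barycentric coordinates $\lambda_j$, let $g\propto e^{-V}$ with $V=\sum_j1/\lambda_j$. Near the boundary, $|\nabla V|^2\ge c(\min\lambda_j)^{-4}$ and $\Delta V\le C(\min\lambda_j)^{-3}$. Hence $g+\eta\Delta g$ is a density for small $\eta>0$. Its Fourier transform is $(1-\eta|t|^2)\psi_g(t)$, so it is equivalent to $g$, although its variance is different.

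We now drop convexity. Record inputs with a negative sign, so that larger values are better in every coordinate. The *free disposal hull* is
$$\Psi_\mu=G_\mu-\mathbb R_+^d ,$$
and its boundary is the frontier. If the cost is the only input, this is the graph of the minimal cost of producing at least a given output, as in Florens et al. (2020). Consider the following assumptions.

**(A1)** $G_\mu$ has a least point $v_\mu$, that is, $v_\mu\in G_\mu\subset v_\mu+\mathbb R^d_+$.

**(A2)** For each coordinate of $X$, a prescribed one of the two endpoints of its support equals $0$.

Both hold when the inputs $w$ range over a box $[0,b]$, with $b$ unknown, and the output ranges over $[0,\tau(w)]$. The least point is then $(-b,0)$.

**Proposition 2.1** *If equivalent laws $\mu,\mu'$ satisfy (A1), then $\Psi_\mu+v_\mu=\Psi_{\mu'}+v_{\mu'}$. If in addition both satisfy (A2), or both have symmetric indecomposable convex supports, then $\Psi_\mu=\Psi_{\mu'}$.*

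**Proof.** Lemma 2.1 gives $G_\mu-G_{\mu'}=G_{\mu'}-G_\mu$. Subtracting $\mathbb R_+^d$ yields $\Psi_\mu-v_{\mu'}=\Psi_{\mu'}-v_\mu$. Under (A2), the $j$-th coordinate of $v_\mu$ is $0$ if the lower endpoint is prescribed. Otherwise it is the supremum of the $j$-th coordinate over $\Psi_\mu+v_\mu$. Under indecomposability, $K_\mu=K_{\mu'}$. In both cases $v_\mu=v_{\mu'}$. □

Assumption (A1) cannot simply be dropped. The uniform laws on $\{(0,1),(1,0)\}$ and on the segment between these points are equivalent, satisfy (A2), and have different frontiers.

## 3 Estimation of the model

### 3.1 Methodology

Let $P_n$ be the empirical law of an i.i.d. sample from $P=\mu*\nu$. By Lemma 2.1, a candidate $\mu'$ should make $P_n*\check\mu'$ nearly symmetric. We measure this at several resolutions.

Fix a real even Schwartz function $k$ with $\psi_k=1$ on $\{|t|\le1\}$ and $\psi_k=0$ outside $\{|t|\le2\}$. Put $k_j=2^{jd}k(2^j\cdot)$, and define
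$$\|\sigma\|_{(J)}=\max_{0\le j\le J}2^{-jd/2}\|\sigma*k_j\|_\infty,\qquad D_J(\mu')=\|P_n*\check\mu'-\check P_n*\mu'\|_{(J)} .$$
This seminorm is invariant under reflection and does not increase under convolution with a probability law. Hence, with $\rho=\mu*\check\mu'$,
$$\Big|D_J(\mu')-\|(\rho-\check\rho)*\nu\|_{(J)}\Big|\le2\|P_n-P\|_{(J)}\quad\text{for all }\mu'. \tag{3.1}$$

To estimate $K_\mu$, minimize the mean width of $K_{\mu'}$, up to $1/n$, over all compactly supported $\mu'$ with $D_0(\mu')<n^{-1/4}$. Let $\hat K_n$ be the resulting convex support, or $\{0\}$ if there is no such $\mu'$. The proofs apply to any measurable choice of approximate minimizers.

### 3.2 Asymptotic properties

Let $d_H$ denote the Hausdorff distance.

**Theorem 3.1** *If $\mu$ has compact support, $K_\mu$ is symmetric indecomposable and $\nu$ is symmetric, then $d_H(\hat K_n,K_\mu)\to0$ almost surely.*

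Neither (A1) nor (A2) is needed here, and no bound on $X$ has to be known.

## 4 Estimation of frontiers

Let $d\ge2$ and $\alpha,\alpha_0,c_0>0$. A point of $G_\mu$ is *efficient* if it is maximal in $G_\mu$ for the coordinatewise order. Let $\mathcal M$ be the class of laws on $[-1,1]^d$ that satisfy (A1), (A2) and, for $0<r\le1$,
$$\mu(B(v_\mu,r))\ge c_0r^{\alpha_0},\qquad \mu(B(x,r))\ge c_0r^{\alpha}\quad\text{for every efficient }x. \tag{4.1}$$
Here $B(x,r)$ is the closed ball. In the example following (A2), condition (4.1) holds with $\alpha=\alpha_0=d$ if $\tau$ is Lipschitz and positive and $X$ has a density bounded below on its support.

We use two classes of symmetric error laws.

* For $t_0\in(0,1]$, the class $\mathcal N(t_0)$ consists of those with $\psi_\nu\ge1/2$ on $\{|t|\le t_0\}$. Every symmetric law belongs to such a class.
* For $\beta>d$ and $\Lambda\ge1$, the class $\mathcal N_\beta$ consists of those with a density bounded by $\Lambda$ and the following property. For every $T\ge1$, some signed measure $\lambda$ of total variation at most $\Lambda T^\beta$ satisfies $\psi_\lambda\psi_\nu=1$ on $\{|t|\le T\}$.

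For large $\Lambda$, the second class contains the Matérn law, $\psi_\nu(t)=(1+|t|^2)^{-\beta/2}$. For $\beta=2d$ it also contains independent Laplace errors. In both cases one takes $\psi_\lambda=\psi_k(\cdot/T)/\psi_\nu$ and bounds $\lambda$ by a dyadic decomposition in $t$.

Let $J$ be the largest integer with $2^J\le n^{1/(d+\alpha)}$. Let $\hat\mu$ minimize $D_J$ over $\mathcal M$, up to $1/n$, and put $\hat\Psi_n=\Psi_{\hat\mu}$. This estimator uses no information on the error law other than its symmetry.

We say that an estimator *attains* $r_n$ over a class if, for some $C$ and all large $n$, its Hausdorff error exceeds $Cr_n$ with probability at most $n^{-2}$, uniformly over the class. We say that $r_n$ *cannot be improved* if, for some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $c$ at some member of the class.

**Theorem 4.1** *Let $\beta>d$, and put*
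$$r_n=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+2\alpha_0+2\beta-d)},\qquad r_n^\circ=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+2\beta-d)} .$$

*(i) The estimator $\hat\Psi_n$ attains $r_n$ over $\mathcal M\times\mathcal N_\beta$.*

*(ii) If $c_0$ is small enough and $\Lambda$ is large enough, $r_n$ cannot be improved over this class.*

*(iii) If $\nu\in\mathcal N_\beta$ is known, some estimator attains $r_n^\circ$ over $\mathcal M$. For the Matérn law and $c_0$ small enough, $r_n^\circ$ cannot be improved.*

**Theorem 4.2** *For every $t_0\in(0,1]$, the estimator $\hat\Psi_n$ attains $(\log\log n)^2/\log n$ over $\mathcal M\times\mathcal N(t_0)$. If $c_0$ is small enough, this rate cannot be improved over $\mathcal M$, even when $\nu$ is known to be standard normal.*

Theorem 4.1(ii) shows that the role of the least point is not an artefact of the method. With a known error law, the least efficient firms do not affect the rate. With an unknown one, no polynomial rate survives as $\alpha_0\to\infty$.

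## 5 Conclusion and further research

For a bounded vector, symmetry of the error can identify the boundary even though it does not identify the distribution. Under (A1), (A2) and (4.1) it also gives an exact minimax theory for monotone frontiers.

Unlike Florens et al. (2020), we need $X$ to be bounded and the error to be independent of the whole vector $X$. A smooth body with positive curvature has a small ball as a summand, so Theorem 3.1 does not cover it. That theorem also gives no rate. Our least favourable laws have atoms, and faster rates may be possible for smooth densities. Finally, the estimators are defined by infinite-dimensional optimization, and their efficient computation is left open.

## References

Aigner, D., Lovell, C.A.K. and P. Schmidt (1977). Formulation and estimation of stochastic frontier production function models. *Journal of Econometrics*, 6, 21–37.

Brunel, V.-E., Klusowski, J.M. and D. Yang (2021). Estimation of convex supports from noisy measurements. *Bernoulli*, 27, 772–793.

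Capitao-Miniconi, J., Gassiat, E. and L. Lehéricy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

Delaigle, A. and P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society B*, 78, 231–252.

Ewald, G. and G.C. Shephard (1966). Normed vector spaces consisting of classes of convex sets. *Mathematische Zeitschrift*, 91, 1–19.

Florens, J.-P., Simar, L. and I. Van Keilegom (2020). Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association*, 115, 425–441.

Gassiat, E., Le Corff, S. and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 303–323.

Goldenshluger, A. and A. Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68, 39–49.

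Hayes, M.H. (1982). The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 30, 140–154.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I, II*. Springer.

Hunter, D.R., Wang, S. and T.P. Hettmansperger (2007). Inference for mixtures of symmetric distributions. *Annals of Statistics*, 35, 224–251.

Kneip, A., Simar, L. and I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, 184, 379–393.

Korostelev, A.P., Simar, L. and A.B. Tsybakov (1995). Efficient estimation of monotone boundaries. *Annals of Statistics*, 23, 476–489.

Lelong, P. and L. Gruman (1986). *Entire Functions of Several Complex Variables*. Springer.

Lepski, O., Nemirovski, A. and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

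Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1679–1706.

Schneider, R. (1974). On asymmetry classes of convex bodies. *Mathematika*, 21, 12–18.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Appendix A: Proofs of the main results

Constants $c,C$ may change from line to line, $[x]$ is the Dirac mass at $x$, and $\mathbf 1=(1,\dots,1)$. We abbreviate plurisubharmonic to psh. The following published results are used.

**(F1)** An effective divisor in $\mathbb C^d$ whose area in the ball of radius $r$ is $O(r^{2d-1})$ is the divisor of an entire function of order at most one. The divisor of a nonzero entire function of exponential type satisfies this bound (Lelong and Gruman, 1986, Chapter 3).

**(F2)** A sequence of psh functions on $\mathbb C^d$ that is locally uniformly bounded above and vanishes at $0$ has a subsequence $f_j$ converging in $L^1_{loc}$ to a psh function $f$. Moreover $\limsup f_j\le f$ everywhere (Hörmander, 1983, Theorem 4.1.9).

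**(F3)** For independent centred $\xi_i$ and $q\ge2$, with $C$ absolute (Pinelis, 1994),
$$E\Big|\sum\xi_i\Big|^q\le\Big(Cq\sum E\xi_i^2\Big)^{q/2}+(Cq)^q\sum E|\xi_i|^q .$$

**(F4)** Suppose that $m+1$ parameters are at mutual distances at least $\delta$, and that their laws satisfy $n\chi^2(P_j,P_0)\le\frac1{10}\log m$. For large $m$, every estimator errs by at least $\delta/2$ with probability at least $1/2$ at one of them (Tsybakov, 2009, Theorem 2.5).

### Proof of Theorem 2.1

We factor $L_\mu$ into a canonical part and an even part. The factors need not be Laplace transforms, but their growth, averaged over scales, turns out to be described by convex sets.

*Step 1: factorization.* Write $L=L_\mu$, so that $\log|L(z)|\le C|z|$. Let $D$ be the minimum of the divisors of $L(z)$ and $L(-z)$. It avoids $0$ and is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. By (F1), it is the divisor of a function $S$ of order at most one, with $S(0)=1$.

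Two such functions with the same divisor differ by a factor $e^{c\cdot z}$, by Hadamard's theorem on each line through $0$. In particular $S(z)/S(-z)=e^{2c\cdot z}$, and after multiplying by $e^{-c\cdot z}$ we may take $S$ even. This choice is unique, so $S(\bar z)=\overline{S(z)}$.

The quotient $A=L/S$ is entire. For $|z|=1$, Hadamard's theorem gives $S(\zeta z)=\prod_j(1-\zeta^2/\zeta_j^2)$, with the $\zeta_j$ ordered by modulus. These are zeros of $L(\zeta z)$, so Jensen's formula gives $|\zeta_j|\ge cj$, uniformly in $z$. Hence $\log|S(z)|\le C|z|$ on $\mathbb C^d$.

On a circle $|\zeta|=r$, the mean of $\log^-|S(\zeta z)|$ is at most that of $\log^+|S(\zeta z)|$, because $S(0)=1$. So the mean of $\log^+|A(\zeta z)|$ is at most $Cr$, and Poisson's inequality gives $\log|A(z)|\le C|z|$.

The divisor of $A$ is the positive part of the divisor of $L(z)/L(-z)=A(z)/A(-z)$. By Lemma 2.1, the function $A'$ obtained from an equivalent law has the same divisor and the same ratio. So $A'/A=e^{c\cdot z}$ is even, and $A'=A$. Thus $A$ depends only on the equivalence class.

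*Step 2: averaging over scales.* For $F\in\{A,S,L\}$ put
$$u_{F,R}(z)=\frac1{\log R}\int_1^R\frac{\log|F(rz)|}{r}\,\frac{dr}r .$$
These functions are psh, vanish at $0$, and are at most $C|z|$. By (F2), choose a sequence $R\to\infty$, depending only on $A$, along which $u_{A,R}\to a$. Along a subsequence, which may depend on $\mu$, also $u_{S,R}\to s$, and so $u_{L,R}\to a+s$.

By (F2), the functions $r^{-1}\log|F(r\,\cdot)|$, $r>0$, are bounded in $L^1_{loc}$. A change of variable then shows that $u_{F,R}(\theta\,\cdot)-\theta u_{F,R}=O(1/\log R)$ in $L^1_{loc}$ for each $\theta>0$. Psh functions that agree almost everywhere are equal. Hence $a$ and $s$ are positively homogeneous of degree one. They are also invariant under conjugation and at most $C|z|$, and $s$ is even.

*Step 3: $a$ and $s$ vanish on $i\mathbb R^d$.* Since $\log|L(z)|\le H_{K_\mu}(\Re z)$, the same bound holds for $a+s$. For real $x$, positivity of $\mu$ gives $r^{-1}\log L(rx)\to H_{K_\mu}(x)$. With the last part of (F2), this yields
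$$a(x)+s(x)=H_{K_\mu}(x),\qquad x\in\mathbb R^d. \tag{A.1}$$
In particular $a$ and $s$ are finite on $\mathbb R^d$.

Fix a real $x\neq0$. On $\{\Re\zeta>0\}$, the subharmonic function $(a+s)(\zeta x)-H_{K_\mu}(x)\Re\zeta$ is nonpositive and vanishes at $\zeta=1$, so it vanishes identically. Thus $a(\zeta x)$ and $s(\zeta x)$ are subharmonic with a harmonic sum, hence harmonic there. Being homogeneous of degree one, they are real-linear in $\zeta$. By invariance under conjugation,
$$f(\zeta x)=f(x)\Re\zeta\qquad\text{for }\Re\zeta>0,\ f\in\{a,s\}.$$
The same identity for $-x$ covers the left half-plane. A subharmonic function is the limit of its averages over small discs, so $f(ix)=0$.

*Step 4: convexity.* Let $f\in\{a,s\}$, let $x\ne0$ and $y$ be real, and let $\eta>0$. The function
$$w(\zeta)=f(iy+\zeta x)-(f(x)+\eta)\Re\zeta$$
is subharmonic, is at most $C(1+|\zeta|)$, and vanishes on the imaginary axis. It is bounded above on the positive axis, because $f(iy+\xi x)=\xi f(x+iy/\xi)$ and $f$ is upper semicontinuous. The Phragmén–Lindelöf principle, applied in two quadrants and then in the right half-plane, gives $w\le0$ there. Taking $\zeta=1$ and $\eta\to0$, we get $f(x+iy)\le f(x)$.

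It follows that $f(\Re z)=\sup_{y\in\mathbb R^d}f(z+iy)$. This is an upper semicontinuous supremum of psh functions, so it is psh. A psh function that does not depend on $\Im z$ is convex.

The restrictions of $a$ and $s$ to $\mathbb R^d$ are therefore support functions of convex sets $K_*$ and $M_\mu$. The first depends only on the class, the second is symmetric, and (A.1) says that $K_\mu=K_*+M_\mu$. □

### A deviation bound

**Lemma A.1** *Let $2^{Jd}\le n/\log n$. Put $b=2^{Jd}$, or let $b\ge1$ be any bound on a density of $P$. For large $n$, with probability at least $1-n^{-2}$,*
$$\|P_n-P\|_{(J)}\le C\sqrt{b\log n/n},$$
*where $C$ depends only on $k$.*

**Proof.** Let $g_j=(P_n-P)*k_j$ and $q=2\log n$. The function $k_j^2*P$ has integral at most $C2^{jd}$ and supremum at most $Cb2^{jd}$. Integrating (F3) over $\mathbb R^d$ gives
$$(E\|g_j\|_q^q)^{1/q}\le C\sqrt{qb2^{jd}/n}+Cq2^{jd}n^{-1+1/q}\le C\sqrt{qb2^{jd}/n}.$$
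Since $g_j=g_j*k_{j+1}$, Hölder's inequality gives $\|g_j\|_\infty\le C2^{jd/q}\|g_j\|_q\le C\|g_j\|_q$. Sum the $q$-th moments of $2^{-jd/2}\|g_j\|_\infty$ over the at most $n$ values of $j$, and apply Markov's inequality. □

### Proof of Theorem 3.1

By Lemma A.1 and the Borel–Cantelli lemma, $\|P_n-P\|_{(0)}=o(n^{-1/4})$ almost surely. Work on this event. By (3.1), $\mu$ is eventually admissible, so the mean width of $\hat K_n$ exceeds that of $K_\mu$ by at most $1/n$. In particular the diameters of the $\hat K_n$ are bounded.

Write the selected law as $[c_n]*\mu_n$, with $\mu_n$ carried by a fixed ball. Every subsequence has a further one along which $\mu_n$ converges weakly. Then $g_n=P*\check\mu_n*k$ converges uniformly, by Fourier inversion, to a nonzero function vanishing at infinity. By (3.1), $\sup_y|g_n(y)-g_n(2c_n-y)|\to0$, which forces $c_n$ to be bounded.

We may thus assume that the selected laws converge to some $\mu'$, and that $\hat K_n\to K_\infty\supset K_{\mu'}$. With $\rho=\mu*\check\mu'$ we obtain $(\rho-\check\rho)*\nu*k=0$. So $\psi_\rho$ is real near $0$, hence everywhere, and $\mu'$ is equivalent to $\mu$. Corollary 2.1 gives $K_\mu\subset K_{\mu'}\subset K_\infty$. The mean width of $K_\infty$ is at most that of $K_\mu$, so $K_\infty=K_\mu$. □

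### Two lemmas for the upper bounds

**Lemma A.2** *Let $\mu,\mu'\in\mathcal M$, $0<\delta\le1$, and $d_H(\Psi_\mu,\Psi_{\mu'})>2(1+\sqrt d)\delta$. After possibly exchanging $\mu$ and $\mu'$, the law $\rho=\mu*\check\mu'$ satisfies, for some $y\in[-2,2]^d$,*
$$\rho(B(y,\delta))\ge c_0^2(\delta/2)^{\alpha+\alpha_0},\qquad\check\rho(B(y,2\delta))=0 .$$

**Proof.** Let $\Delta=d_H(\Psi_\mu+v_\mu,\Psi_{\mu'}+v_{\mu'})$. The description of $v_\mu$ in the proof of Proposition 2.1 gives $|v_\mu-v_{\mu'}|\le\sqrt d\,\Delta$. Hence $\Delta>2\delta$. After a possible exchange, some $x\in\Psi_\mu$ has $\mathrm{dist}(x+v_\mu,\Psi_{\mu'}+v_{\mu'})>2\delta$. This distance is nondecreasing in each coordinate of $x$, and every point of $\Psi_\mu$ lies below an efficient point. So we may take $x$ efficient.

Put $y=x-v_{\mu'}$. The first claim follows from (4.1) at $x$ and at $v_{\mu'}$, with radius $\delta/2$. The second holds because $\check\rho$ is carried by $G_{\mu'}-G_\mu\subset\Psi_{\mu'}-v_\mu$. □

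Fix a smooth $\chi$ with $1_{B(0,1)}\le\chi\le1_{B(0,2)}$, and put $\chi_\delta=\chi(\cdot/\delta)$.

**Lemma A.3** *Let $\nu\in\mathcal N_\beta$, let $\sigma$ have total variation at most $2$, and let $2^{2-J}\le\delta\le1$. For every $N$,*
$$\|\sigma*\chi_\delta\|_\infty\le C\delta^{d/2-\beta}\|\sigma*\nu\|_{(J)}+C_N(\delta2^J)^{-N}.$$

**Proof.** Choose $i$ with $2^{-i}\le\delta<2^{1-i}$. Put $f_i=\chi_\delta*k_i$, and $f_j=\chi_\delta*(k_j-k_{j-1})$ for $i<j<J$. All moments of $k$ of positive order vanish, so Taylor's formula gives, for every $N$,
$$\|f_j\|_1\le C_N\delta^d(\delta2^j)^{-N},\qquad\Big\|\chi_\delta-\sum_{j=i}^{J-1}f_j\Big\|_\infty\le C_N(\delta2^J)^{-N}.$$
The spectrum of $f_j$ lies in $\{|t|\le2^{j+1}\}$. With $\lambda$ chosen for $T=2^{j+1}$, we thus have $\sigma*f_j=(\sigma*\nu*k_{j+1})*\lambda*f_j$. Therefore
$$\|\sigma*f_j\|_\infty\le C2^{j(\beta+d/2)}\|\sigma*\nu\|_{(J)}\|f_j\|_1 .$$
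Sum over $j$, using the bound on $\|f_j\|_1$ with an exponent larger than $\beta+d/2$. □

### Proof of Theorem 4.1

*Upper bounds.* Let $\rho$ be the convolution of $\mu$ with the reflection of $\hat\mu$, and let $\sigma=\rho-\check\rho$. Applying (3.1) to $\hat\mu$ and to $\mu$ gives
$$\|\sigma*\nu\|_{(J)}\le4\|P_n-P\|_{(J)}+1/n. \tag{A.2}$$
On the event of Lemma A.1 with $b=\Lambda$, this is at most $C\sqrt{\log n/n}$.

Put $\delta=C_1r_n$. If the error of $\hat\Psi_n$ exceeds $2(1+\sqrt d)\delta$, then Lemmas A.2 and A.3 give
$$c\,\delta^{\alpha+\alpha_0}\le C\delta^{d/2-\beta}\sqrt{\log n/n}+C_N(\delta2^J)^{-N}.$$
Since $\beta>d$, the product $\delta2^J$ exceeds a positive power of $n$. So the last term is negligible for large $N$, and the inequality is false for large $C_1$. This proves (i).

If $\nu$ is known, minimize $\|P_n-\mu'*\nu\|_{(J)}$ over $\mathcal M$ instead. Then $\sigma=\mu-\hat\mu$ satisfies (A.2). If the error exceeds $2\delta$, an efficient point of one law is at distance more than $2\delta$ from the support of the other, so $\|\sigma*\chi_\delta\|_\infty\ge c_0\delta^\alpha$. The same argument gives the rate $r_n^\circ$.

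*Lower bounds.* We perturb a symmetric component of $\mu$, and cancel the perturbation by changing the error law. What remains is its convolution with the mass near the least point.

*Step 1: the latent laws.* Fix an integer $p>\alpha_0+\beta$, and let $e=(1,-1,0,\dots,0)$. For small $\delta$ put $\bar\alpha=\min(\alpha,1)$, $m=\lfloor\delta^{-\bar\alpha/2}\rfloor$ and $N=m(p+1)$, so that $N\delta\to0$. Consider the sites $x_i=\frac14\mathbf 1+i\delta e$, $0\le i\le N$.

Declare the sites with indices $i_j=(j-1)(p+1)+1$, $1\le j\le m$, vacant. Let $q_0$ be uniform on the other sites, and put
$$\eta_j=\delta^\alpha\sum_{l=0}^p(-1)^l\binom pl[x_{i_j+l}],\qquad q_j=q_0+\eta_j .$$
For small $\delta$, $q_j$ is a probability law with $q_j\ge q_0/2$. It gives mass $\delta^\alpha$ to the $j$-th vacant site and no mass to the other vacant sites.

Let $\xi$ have a $C^\infty$ density supported in $[0,1]^d$. Let $\omega$ be the mixture of the laws of $2^{-i}\xi$, $i\ge2$, with weights proportional to $2^{-i\alpha_0}$. Summing over $i$ gives
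$$\omega(B(0,r))\ge cr^{\alpha_0}\quad(r\le1),\qquad|\psi_\omega(t)|\le C(1+|t|)^{-\alpha_0}.$$
For a small constant $\kappa$, fixed in Step 2, define for $0\le j\le m$
$$\gamma_j=(1-2\kappa)[0]+\kappa(q_j+\check q_j),\qquad\mu_j=\tfrac12[\tfrac12\mathbf 1]*\gamma_j+\tfrac12\omega .$$

The least point of $\mu_j$ is $0$, and its efficient points are the $\frac12\mathbf 1+x_i$ with $q_j(\{x_i\})>0$. Around such a site, a ball of radius $r<2\delta$ has $q_j$-mass at least $\delta^\alpha$. For $2\delta\le r\le1$ its mass is at least $c\min\{r/(N\delta),1\}\ge cr^\alpha$, because $N\delta\le\delta^{1-\bar\alpha}\le r^{1-\alpha}$. So (4.1) holds for small $c_0$.

The coordinatewise endpoints of $\mu_j$ do not depend on $j$. A common translation, which we ignore, thus puts all the $\mu_j$ in $\mathcal M$. Each site exceeds each other site by at least $\delta$ in some coordinate, so the sets $\Psi_{\mu_j}$ are at mutual distances at least $\delta$.

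*Step 2: the error laws.* Let $h$ be the Matérn density. It is a multiple of $|x|^{(\beta-d)/2}\mathrm K_{(\beta-d)/2}(|x|)$, where $\mathrm K$ is the modified Bessel function. It is positive, bounded and continuous, and each of its derivatives is $O(h)$ on $\{|x|\ge1\}$. In particular,
$$h(x+y)\le C_2e^{C_2|y|}h(x). \tag{A.3}$$
In the Banach algebra of measures with norm $\int e^{C_2|y|}|\lambda|(dy)$, a Neumann series shows that for small $\kappa$ the law $\gamma_j$ has a symmetric inverse of mass one, within $C\kappa$ of $[0]$.

By (A.3), we can fix $\kappa$ so that $h_j=h*\gamma_j^{-1}$ lies between $h/2$ and $2h$. Thus $h_j$ is a bounded symmetric probability density. If $\lambda$ inverts $h$ on $\{|t|\le T\}$, then $\lambda*\gamma_j$ inverts $h_j$ there. Hence $h_j\in\mathcal N_\beta$ for large $\Lambda$.

*Step 3: the divergences.* The density of $P_j=\mu_j*h_j$ is
$$f_j=\tfrac12h(\cdot-\tfrac12\mathbf 1)+\tfrac12\,\omega*h_j\ge ch ,$$
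and
$$f_j-f_0=-\tfrac\kappa2\,g_j*\gamma_j^{-1}*\gamma_0^{-1},\qquad g_j=\omega*(\eta_j+\check\eta_j)*h .$$
By (A.3), convolution with $\gamma_j^{-1}$ is bounded on $L^2(1/h)$, uniformly in $j$ and $\delta$. So $\chi^2(P_j,P_0)\le C\int g_j^2/h$.

The measure $\eta_j$ is a $p$-th finite difference. Hence $|g_j|\le C\delta^{\alpha+p}h$ outside a fixed ball, and $|\psi_{\eta_j}(t)|\le C\delta^\alpha\min(1,\delta|t|)^p$. Inside that ball $h\ge c$, and Plancherel's identity gives
$$\int\frac{g_j^2}h\le C\delta^{2\alpha+2p}+C\delta^{2\alpha}\int\frac{\min(1,\delta|t|)^{2p}}{(1+|t|)^{2\alpha_0+2\beta}}\,dt\le C\delta^{2\alpha+2\alpha_0+2\beta-d}.$$
For $\delta=c_1r_n$ we have $\log m\ge c\log n$ for large $n$. So (F4) applies when $c_1$ is small, which proves (ii).

For the known error $h$, use $P_j=\mu_j*h$. Its density is at least $ch$, and $P_j-P_0=\frac\kappa2[\frac12\mathbf 1]*(\eta_j+\check\eta_j)*h$. The same calculation without $\omega$ gives $\chi^2(P_j,P_0)\le C\delta^{2\alpha+2\beta-d}$. This completes (iii). □

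### Proof of Theorem 4.2

*Upper bound.* Let $\sigma=\rho-\check\rho$ be as in (A.2). It is carried by $[-2,2]^d$. On the event of Lemma A.1 with $b=2^{Jd}\le n^{d/(d+\alpha)}$, we have $\|\sigma*\nu*k\|_\infty\le n^{-c}$. Since also $\|\sigma*\nu*k\|_1\le C$, Plancherel's identity gives $\int_{|t|\le t_0}|\psi_\sigma|^2\le Cn^{-c}$. As $\psi_\sigma$ is Lipschitz, it follows that $|\psi_\sigma|\le Cn^{-\theta}$ on $\{|t|\le t_0\}$, for some $\theta\in(0,1)$.

Let $m$ be the largest even integer below $\theta\log n/(2\log\log n)$, so that $m!\le n^{\theta/2}$. On $\{|t|\le t_0\}$, the Taylor polynomial of $\psi_\sigma$ of degree $2m-1$ is bounded by $Cn^{-\theta}+C^m/(2m)!$. The coefficients of a polynomial of degree at most $2m$ are at most $C^m$ times its supremum on a fixed ball. Hence every moment of $\sigma$ of order at most $m$ is bounded by $C^m(n^{-\theta/2}+1/m!)$.

Suppose that the error exceeds $2(1+\sqrt d)\delta$, with $\delta\le1$. Take $y$ from Lemma A.2, changing the sign of $\sigma$ if necessary. With $T_l$ the Chebyshev polynomial of degree $l$, put
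$$Q(x)=T_{m/2}\Big(1+\frac{4\delta^2-|x-y|^2}{8d}\Big).$$
This polynomial has degree $m$, and the absolute values of its coefficients sum to at most $C^m$. So $|\int Q\,d\sigma|\le1$ for large $n$.

On $[-2,2]^d$ we have $Q\ge-1$ everywhere, $Q\le1$ outside $B(y,2\delta)$, and $Q\ge\frac12e^{cm\delta}$ on $B(y,\delta)$. Lemma A.2 therefore gives $\delta^{\alpha+\alpha_0}e^{cm\delta}\le C$. This is false for $\delta=C_1\log m/m$ with $C_1$ large. Since $\log m/m\asymp(\log\log n)^2/\log n$, the upper bound follows.

*Lower bound.* Now let $m=\lceil3\log n/\log\log n\rceil$, $\delta=\alpha\log m/(4m)$ and $E=\{\delta\le|x|\le1\}\subset\mathbb R$. Let $Q$ be a polynomial of degree at most $m$ with $|Q|\le1$ on $E$. Its even part is a polynomial in $x^2$ bounded by one on $[\delta^2,1]$. The extremal property of Chebyshev polynomials gives
$$|Q(0)|\le\Big(\frac{1+\delta}{1-\delta}\Big)^{m/2}\le e^{2m\delta}=m^{\alpha/2}.$$
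By the Hahn–Banach theorem, there is a signed measure $\zeta=\zeta^+-\zeta^-$ on $E$ that has the same moments as $[0]$ up to order $m$. Its total variation is at most $m^{\alpha/2}$, which is at most $\delta^{-\alpha}$ for large $n$.

Transfer $\zeta$ to $\mathbb R^d$ by $x\mapsto xe$. Let $\pi$ be the sum of unit masses at $-\mathbf 1$, $\delta e$, $(1,-\delta,0,\dots,0)$ and $(-\delta,1,0,\dots,0)$. Define probability laws
$$\mu_0\propto\pi+\delta^\alpha\zeta^+,\qquad\mu_1\propto\pi+\delta^\alpha(\zeta^-+[0]).$$
They have the same normalizing constant, at most $5$, and the same moments up to order $m$.

Both have an atom at their least point $-\mathbf 1$. The efficient points of $\mu_0$ are the last two atoms of $\pi$. The law $\mu_1$ has the additional efficient point $0$, which is at distance $\delta$ from $\Psi_{\mu_0}$. This point has mass at least $\delta^\alpha/5$ and lies within $2\delta$ of the atom at $\delta e$. So (4.1) holds for small $c_0$. After contraction by the factor $1/2$ and a common translation, both laws belong to $\mathcal M$, and their hulls are at distance at least $\delta/2$.

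Let $\sigma=\mu_1-\mu_0$, and let $\phi$ be the standard normal density. By the Cauchy–Schwarz inequality,
$$\|\sigma*\phi\|_1^2\le\int\frac{(\sigma*\phi)^2}\phi=\iint e^{x\cdot x'}\sigma(dx)\sigma(dx')\le4\sum_{l>m}\frac{d^l}{l!}=n^{-3+o(1)}.$$
The total variation distance between the laws of the two samples of size $n$ thus tends to zero. Every estimator therefore errs by at least $\delta/4$ with probability at least $1/2-o(1)$ under one of them. Since $\delta\asymp(\log\log n)^2/\log n$, the proof is complete. □
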